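# Decoupling Periodic Systems: Tight Worst-Case Bounds on Redundant Inputs and Free Hidden Dynamics

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines, up to absolute constant factors, how much hidden dynamics guarantees row-by-row decoupling with stability of a discrete-time linear periodic system by periodic state feedback. The systems considered consist of a stable, square, nonsingular core with $p$ outputs and order at most $n$, where $n,p\ge2$, and an unobservable part that has $q$ redundant inputs and is not driven by the core. One hidden part must serve every core. In the time-invariant case, $p-1$ redundant inputs and $(p-1)n$ hidden states are necessary and sufficient. For period $T\ge2$, at least $p$ redundant inputs are necessary. The least time-averaged number of hidden states then has order $pn\min\{\log T,\ \min(n,p)+\log p\}$ if $q=p$, and $pn\min\{\log T,\ \log(2q/(q-p))\}$ if $q>p$. It is asymptotic to $pn(1+1/2+\cdots+1/T)$ when $T/n$ and $T(q-p+1)/p$ tend to zero. The lower bounds allow feedback of any period and do not require stability.**

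## I. Introduction

A multivariable system is decoupled when each output responds to one external input and to no other. If there are more inputs than outputs, the redundant inputs may drive unobservable dynamics, in which a nonregular state feedback can store signals until they are needed.

For time-invariant systems, the square case was solved in [1], and dynamic compensation was treated in [2]. The least delays needed for decoupling were studied in [3]. The use of unobservable chains to supply these delays was developed in [4] and [5], and general solvability conditions were given in [6].

For periodic systems, block decoupling was studied in [7]. The closest work is that of Kučera [8], who introduced nonregular row-by-row decoupling of periodic systems. His construction connects hidden chains of pure delays and raises the decoupling orders by multiples of the period $T$. It does not determine how many redundant inputs and hidden states guarantee success, or how far the dependence on $T$ can be reduced.

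This article answers both questions for a square core accompanied by free hidden dynamics. Let $H$ be the least mean order of a hidden part with $q$ inputs that allows every stable nonsingular core with $p$ outputs and order at most $n$ to be decoupled. For $n,p,T\ge2$, we prove that $H=\infty$ if $q<p$. Otherwise $H$ lies between two absolute positive multiples of $pnf$, where

$$f:=\begin{cases}\min\{\log T,\ \min(n,p)+\log p\}, & q=p\\ \min\{\log T,\ \log\frac{2q}{q-p}\}, & q>p.\end{cases}\tag{1}$$

All logarithms are to base 2. Thus periodicity costs one more input and at most a factor of order $\log T$ in hidden states. For long periods and $n\ge p$, that factor has order $p$ with $p$ redundant inputs, order $\log p$ with $p+1$, and order 1 with $2p$.

The main contribution is the lower bound, which rests on an inequality that every decoupling feedback imposes on the hidden chain lengths for certain explicit cores. The second contribution is a matching construction. We do not use the solvability criterion [8, Theorem 2], because Example 2 shows that its multiples-of-$T$ requirement, read as printed, is not necessary.

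Several tools are borrowed. Lemma 1 is a periodic version of the minimal bases of [9] and [10]. The hard cores are built from interleavers [11]. Recirculating data through fixed delay lines is familiar from optical queues [12], and harmonic sums arise in a similar way in the theory of universal graphs [13].

## II. Periodic Systems

Consider a system composed of a *core*

$$x(t+1)=A(t)x(t)+B(t)u(t),\quad y(t)=C(t)x(t)+D(t)u(t)\tag{2}$$

and a *hidden part*

$$h(t+1)=E(t)h(t)+J(t)w(t)\tag{3}$$

where $t\in\mathrm Z$, $u(t),y(t)\in\mathrm R^p$, and $w(t)\in\mathrm R^q$. All matrices are real and of period $T$. The system has $p+q$ inputs. In the terminology of [8], its hidden chains are *free*, since neither $u$ nor $x$ enters (3).

As in [8], state dimensions may vary periodically. The *order* of the core is $\max_t\dim x(t)$. The *mean order* $\nu$ of the hidden part is the average of $\dim h(t)$ over a period. A system is *stable* if all its free motions tend to zero.

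Except when discussing stability, we take all signals and states to vanish in the remote past. A square periodic system is *nonsingular* if its cyclic transfer function, or equivalently its lifted transfer function [14], is nonsingular. The latter is a square rational matrix acting on formal Laurent series. Hence nonsingularity is equivalent to bijectivity of the input-output map, and also to its injectivity on finitely supported inputs.

Throughout, cores are stable and nonsingular, and hidden parts are stable.

## III. Minimal Bases

A *finite trajectory* is a finitely supported solution $g=(u_g,x_g)$ of a state equation. If $g\ne0$, its *start* $\alpha_g$ is the first time at which $u_g\neq0$, and its *end* $\beta_g$ is the last time at which $(u_g,x_g)\ne0$. Its *span* is $[\alpha_g,\beta_g]$, and its *length* is $\beta_g-\alpha_g$. We call $g$ *active* at $t$ if $\alpha_g<t\le\beta_g$.

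*Lemma 1*. Let $\mathcal M$ be the space of finite trajectories of a $T$-periodic system on which a prescribed set of outputs vanishes identically. Then $\mathcal M$ has a basis, invariant under the shift by $T$, such that:

(i) the initial inputs of basis elements with a common start are linearly independent;

(ii) an element of $\mathcal M$ with span in an interval is a combination of basis elements with spans in that interval;

(iii) the states $x_g(t)$ of the basis elements active at $t$ are linearly independent.

*Proof*. For $\alpha=1,\dots,T$, let $U(\alpha,\beta)$ consist of the values $u(\alpha)$ of elements with span in $[\alpha,\beta]$. These spaces increase with $\beta$. Build a basis of their union by successive extension, and lift each vector added at stage $\beta$ to a trajectory with span $[\alpha,\beta]$. Include all shifts by multiples of $T$.

Property (i) holds by construction. It implies linear independence, by inspection of the earliest start in a combination. For (ii), subtract basis elements to cancel the input at each time of the interval in turn.

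For (iii), suppose a combination of elements active at $t$ has zero state at $t$. It splits into two members of $\mathcal M$, one ending before $t$ and one starting at or after $t$. By (ii), it is also a combination of elements not active at $t$, so it is trivial. □

We apply the lemma to both parts of the system.

*Cells.* Take all finite trajectories of (3), and call the basis elements *cells*. By (ii), an interval of $\ell$ times contains the spans of at least $q\ell-\max_t\dim h(t)$ cells. By (i) and periodicity, exactly $q$ cells therefore start at each time.

Consequently, every trajectory of (3) has a unique locally finite expansion $\sum z_\gamma\gamma$ in cells. The coefficients of the cells starting at $t$ are an invertible linear function of $w(t)$, plus a function of earlier inputs. The state $h(t)$ is a linear function of the coefficients of the cells active at $t$.

The cell lengths $\sigma_\gamma$ play the role of the reachability indices in [8]. Define

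$$S(\Lambda):=\frac1T\sum_{1\le\alpha_\gamma\le T}\min(\sigma_\gamma,\Lambda).$$

By (iii), $S(\Lambda)\le S(\infty)\le\nu$. Conversely, any periodic lengths $\sigma_i(\tau)\ge0$ are realized by the hidden part whose state at $t$ lists the samples $w_i(\tau)$ with $\tau<t\le\tau+\sigma_i(\tau)$. This realization is stable and has $\nu=S(\infty)$.

*Generators.* For a core of order at most $n$, take the finite trajectories on which all outputs except $y_i$ vanish. Call the basis elements the *generators of channel $i$*. At most $n$ of them are active at any time.

The trajectories of this channel with span in a given interval of $\ell$ times form a space of dimension between $\ell-n$ and $\ell$. The lower bound follows by counting constraints, and the upper bound holds because $y_i$ determines the trajectory. A generator that starts in the interval and ends outside it is active just after it. Thus

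$$\ell-n\le\#\{\text{generators of channel } i \text{ starting in the interval}\}\le\ell+n.\tag{4}$$

In particular, each channel has exactly $T$ generators per period, and their lengths sum to at most $nT$.

## IV. Problem Formulation

We apply the state feedback

$$\begin{bmatrix}u(t)\\w(t)\end{bmatrix}=F(t)\begin{bmatrix}x(t)\\h(t)\end{bmatrix}+\begin{bmatrix}G_u(t)\\G_w(t)\end{bmatrix}v(t),\qquad v(t)\in\mathrm R^p.\tag{5}$$

It *decouples* the system if the closed-loop map from $v$ to $y$ is diagonal and nonsingular.

*The Hidden Order Problem*: Find the least mean order $H=H(n,p,q,T)$ of a hidden part with the following property: for every core of order at most $n$, some $T$-periodic feedback (5) decouples the system and makes it stable. Set $H=\infty$ if no such hidden part exists. □

The feedback may depend on the core, but the hidden part may not. Thus $H$ is the limit on any sufficient condition for decoupling that involves only $n$, $p$, $T$, and the hidden dynamics.

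We assume $n,p\ge2$ and write

$$j:=q-p+1,\qquad\kappa:=\min(n,p).$$

## V. Lower Bounds

In this section, the feedback may have any period, and closed-loop stability is not required.

Call a time $t$ *blocked* for a core if every input that vanishes before $t$, and whose output is confined to one component, has $u(t)=0$. Applying an impulse to each component of $v$ shows that a decoupling feedback has $G_u(t)=0$ at a blocked time. Nonsingularity then forces $G_w(t)$ to be injective.

*Theorem 1*. For every $T\ge2$, there is a core of order 2 that cannot be decoupled with any hidden part having $q<p$ inputs. Hence $H=\infty$ for $q<p$.

*Proof*. Let $x_2(t+1)=u_2(t)$, $y_i=u_i$ for $i\ge3$, $y_1=x_1-y_2-\cdots-y_p$, and

$$\big(x_1(t+1),\,y_2(t)\big)=\begin{cases}(x_2(t),u_1(t)), & T\mid t\\ (u_1(t),x_2(t)), & \text{otherwise.}\end{cases}$$

Free motions vanish in two steps, and $y=0$ implies $u=0$, so this is a core.

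If $u$ vanishes before time 0, then $x_1(0)=x_1(1)=0$. The outputs sum to $x_1$, so an output confined to one component has $y(0)=y(1)=0$. Therefore $u_1(0)=y_2(0)=0$, $u_2(0)=y_2(1)=0$, and $u_i(0)=0$ for $i\ge3$. Time 0 is blocked, and injectivity of $G_w(0)$ gives $q\ge p$. □

To bound the number of states, we use two further constructions.

*The interleaver core.* Choose integers $k\ge1$ and $1\le r\le T$. Put $\mu:=kT/r$ and $t_l:=\lfloor lT/r\rfloor$ for $l\in\mathrm Z$. Define a bijection $\pi$ of $\mathrm Z$ by

$$\pi(t_l):=t_{l+k}+1,\qquad \pi(t):=t+1\ \text{ at all other times.}$$

It commutes with the shift by $T$. At the times $t_l$, the delays $\pi(t)-t$ have mean $1+\mu$, and no delay exceeds

$$\Lambda:=1+\lceil\mu\rceil.$$

For each $t$, exactly $k+1$ times $\tau$ satisfy $\tau<t\le\pi(\tau)$. Storing the corresponding samples of $u_1'$ realizes the relations

$$\sum_{i=1}^p y_i(\pi(t))=u_1'(t),\qquad y_i(t)=u_i'(t)\quad(i\ge2).\tag{6}$$

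With $u'=u$, this is a core of order $k+1$.

*The multiplexer.* Let $2\le b\le p$ and $b^2\le T$. In every period, place $M:=\lfloor T/b\rfloor$ adjacent blocks of $b$ times. If a block begins at $s$ and the next one at $s^+$, set

$$u_1'(s+l):=u_{l+1}(s),\qquad u_{l+1}'(s^+):=u_1(s+l),\qquad 1\le l<b,$$

and leave all other samples unchanged. This causal permutation of samples needs one register for each $l$. Together with (6), it gives a core of order $k+b$.

If $s^+=s+b$, then every time $s+l$ with $1\le l<b$ is blocked. Indeed, if $u$ vanishes before $s+l$, then $u_1'$ vanishes before $s+b$. An output confined to one component therefore vanishes through time $s+b$. Hence $u_1(s+l)=y_{l+1}(s+b)=0$ and $u_i(s+l)=y_i(s+l)=0$ for $i\ge2$.

This leaves at most $T-(M-1)(b-1)\le T/b+2b\le3T/b$ unblocked times per period. Let $\nu'$ be the mean number of active cells that started at unblocked times. Averaging over the $T$ translates of the block pattern, we can place the blocks so that

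$$\nu'\le3\nu/b.\tag{7}$$

*Lemma 2*. Suppose that a periodic feedback decouples an interleaver core with a given hidden part. Put $N:=(p-1)k$. Then, for every integer $0\le L\le\Lambda$,

$$S(\Lambda)-S(L)\ge N\Big(1-\frac{L-1}{\mu}\Big)-\Delta,\tag{8}$$

where

(a) $\Delta=jL$ if there is no multiplexer;

(b) $\Delta=k+b+\nu'$ if there is a multiplexer and $q=p$.

In case (a), moreover, $j\ge0$ and $S(\Lambda)\ge(p-1)(k+1)$.

*Proof*. Regard the states, the cell coefficients, and the samples $\xi_i(\tau):=y_i(\pi(\tau))$ as linear functionals of $v$.

If $\tau<t$ and $v$ vanishes before $t$, then $\xi_i(\tau)=0$. To see this, apply $v_i$ alone: by diagonality and (6), $\xi_i(\tau)=u_1'(\tau)=0$. Splitting the response into its free and forced parts now gives

$$\xi_i(\tau)\text{ is a linear function of }(x(t),h(t))\text{ if }\tau<t\le\pi(\tau).\tag{9}$$

Restrict all functionals to the space $\mathcal V_0$ of inputs $v$ for which $y_1+\cdots+y_p$ vanishes identically. Since the closed loop is onto, the $\xi_i(\tau)$ with $i\ge2$ remain linearly independent. Take $L<\Lambda$ for now, and define

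$$\mathcal A(t):=\operatorname{span}\{\xi_i(\tau): i\ge2,\ \tau<t,\ \pi(\tau)\ge t+L\},$$

$$\mathcal O(t):=\operatorname{span}\{z_\gamma:\alpha_\gamma<t,\ \beta_\gamma\ge t+L\},$$

$$\delta(t):=\dim\mathcal A(t)-\dim(\mathcal A(t)\cap\mathcal O(t)).$$

Thus $\mathcal A(t)$ is information that must survive from $t$ to $t+L$, and $\delta(t)$ measures the part not carried by cells lasting that long. With bars denoting time averages,

$$\overline{\dim\mathcal A}=\frac{p-1}{T}\sum_{\tau=1}^T\max(\pi(\tau)-\tau-L,0)\ge N\Big(1-\frac{L-1}\mu\Big).\tag{10}$$

Call a cell *long* if $\sigma_\gamma\ge\Lambda$, and let $\rho$ be the number of long cells per unit time. Among the cells defining $\mathcal O(t)$, let the coefficients of the long ones span $\mathcal Z(t)$, and let $K(t)$ count the others. Then

$$\dim(\mathcal A(t)\cap\mathcal Z(t))\ge\dim\mathcal A(t)-\delta(t)-K(t).$$

Each $\xi_i(\tau)$ occurs in the definition of $\mathcal A(t)$ for at most $\Lambda-L$ consecutive times. The spaces $\mathcal A(t)$ with $t$ in one residue class modulo $\Lambda-L$ are therefore independent. For $1\le t\le R$, all the $\mathcal Z(t)$ lie in a common space of dimension at most $\rho R+O(1)$. Hence

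$$\sum_{t=1}^R\dim(\mathcal A(t)\cap\mathcal Z(t))\le(\Lambda-L)\rho R+O(1).$$

Since $(\Lambda-L)\rho+\overline K=S(\Lambda)-S(L)$, letting $R\to\infty$ gives

$$S(\Lambda)-S(L)\ge\overline{\dim\mathcal A}-\overline\delta.\tag{11}$$

It remains to prove $\overline\delta\le\Delta$.

In case (a), $x$ vanishes on $\mathcal V_0$. For $t\ge0$, let $\mathcal W(t)$ be spanned by the $z_\gamma$ with $\alpha_\gamma<t$ and $\beta_\gamma\ge0$. Let $\mathcal N(t)$ be spanned by the $qL$ coefficients with $t\le\alpha_\gamma<t+L$. Then $\mathcal O(t)\subset\mathcal W(t)$ and $\mathcal W(t+L)=\mathcal W(t)+\mathcal N(t)$.

Using (9) at $t$ and at $t+L$, we obtain $\mathcal A(t)\subset\mathcal W(t)$ and $\mathcal A(t)\subset\mathcal O(t)+\mathcal N(t)$. Therefore $\mathcal A(t)\subset\mathcal O(t)+(\mathcal N(t)\cap\mathcal W(t))$, and

$$\delta(t)\le qL+\dim\mathcal W(t)-\dim\mathcal W(t+L).$$

By (9) at time $\tau+1$, the space $\mathcal W(t)$ contains every $\xi_i(\tau)$ with $0\le\tau<t$. Thus $\dim\mathcal W(t)\ge(p-1)t$, and telescoping gives $\overline\delta\le jL$. Taking $L=1$ shows $j\ge0$. Taking $L=0$ in (11) and in the equality of (10) shows $S(\Lambda)\ge(p-1)(k+1)$.

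In case (b), first consider the functionals before restriction to $\mathcal V_0$. Let $\mathcal P$ consist of those depending only on $v$ before $t$. It contains $\mathcal A(t)$ and $\mathcal O(t)$. Let $\mathcal B$ be spanned by the coefficients of cells starting at blocked times in $[t,t+L)$.

We have $\mathcal B\cap\mathcal P=0$. Indeed, if $\tau$ is the latest start in a nontrivial combination of these coefficients, then the combination depends on $v(\tau)$, because $G_w(\tau)$ is invertible.

Let $\mathcal E$ be spanned by the components of $x(t+L)$ and the coefficients of cells active at $t+L$ with unblocked starts. By (9),

$$\mathcal A(t)\subset\mathcal O(t)+\big((\mathcal B+\mathcal E)\cap\mathcal P\big).$$

The last summand meets $\mathcal B$ trivially, so its dimension is at most $\dim\mathcal E$. Restriction to $\mathcal V_0$ preserves the inclusion and cannot increase dimensions. Hence $\overline\delta\le k+b+\nu'$.

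Finally, for $L=\Lambda$ the right side of (8) is nonpositive. □

The left side of (8) truncates every length at $\Lambda$. The demands made by different time scales therefore add up.

*Theorem 2*. There is an absolute constant $c_0>0$ such that $H\ge c_0\,pnf$ whenever $T\ge2$ and $q\ge p$.

*Proof*. Consider a hidden part that serves every core of order at most $n$. For $0\le e\le\lfloor\log T\rfloor$, take $r=2^{\lfloor\log T\rfloor-e}$ and denote the resulting parameters by $\mu_e,\Lambda_e$. Then $k2^e\le\mu_e<k2^{e+1}$ and $\mu_e=2\mu_{e-1}$.

For $e\ge1$, apply (8) with $L=\Lambda_{e-1}$ to obtain

$$S(\Lambda_e)-S(\Lambda_{e-1})\ge N(1/2-2^{-e})-\Delta_e.$$

Summing gives, for every integer $0\le d\le\log T$,

$$\nu\ge N(d/2-1)-\sum_{e=1}^d\Delta_e.\tag{12}$$

First take $k=n-1$ and no multiplexer. Lemma 2 gives $\nu\ge N\ge pn/4$, and $\Delta_e=j\Lambda_{e-1}\le jk2^{e+1}$. Let $d$ be the largest positive integer with $2^d\le\min\{T,(p-1)/j\}$, or zero if there is none. The sum in (12) is at most $4N$, so $\nu\ge N(d/2-5)$. Combining this with $\nu\ge N$, we get

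$$\nu\ge\frac{pn}{48}\max(1,d).\tag{13}$$

If $q>p$, then $2q/(q-p)\le8\max\{1,(p-1)/j\}$. Thus $f\le d+4$, and the theorem follows.

If $q=p$, then $\min(\log T,\log p)\le d+2$. It remains to bound $\nu$ below by a constant multiple of $pn\min(\kappa,\log T)$. Put $b:=\lfloor\min(\kappa/2,\log T)\rfloor$. If $b<16$, inequality (13) suffices.

Otherwise $p\ge32$ and $T\ge2^b\ge b^2$. Use the multiplexer with $k=n-b\ge n/2$, so that now $N\ge15n$. By (7), we can arrange $\Delta_e\le n+3\nu/b$. Inequality (12) with $d=b$ becomes

$$4\nu\ge b(N/2-n)-N\ge bN/4.$$

Hence $\nu\ge b(p-1)n/32$, as required. □

## VI. Upper Bounds

A *schedule* is, for each channel, a bijection $g\mapsto\tau_g$ from its generators onto $\mathrm Z$ that commutes with the shift by $T$ and satisfies $\tau_g\le\alpha_g$. It defines a causal periodic compensator

$$u=\sum_{i=1}^p\ \sum_{g\text{ in channel }i}v_i(\tau_g)\,u_g.\tag{14}$$

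The compensated core is diagonal. It is also nonsingular, because the generators of each channel are independent and the core is nonsingular.

We use the hidden parts of Section III that store input samples. Suppose that each sample $v_i(\tau_g)$ is kept in the hidden state throughout $(\tau_g,\beta_g]$, by a periodic rule that writes it into a cell and possibly copies it to later cells. Unused cells receive zero. Then (14) and the writing rule form a feedback (5). When $v=0$, both $h$ and $u$ vanish after finitely many steps from any initial state, so the closed loop is stable.

*Lemma 3*. Consider $T$-periodic families of *jobs* and *slots* on $\mathrm Z$, with finitely many at each time, and an integer $W\ge1$. Suppose that no interval $[a,a']$ contains more jobs than $(a-W,a']$ contains slots. Then there is a $T$-periodic injection assigning to each job at $t$ a slot in $(t-W,t]$.

The hypothesis holds if, for some $Q$, any $W$ consecutive times contain at most $Q$ jobs and at least $Q$ slots.

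*Proof*. For a finite set of jobs, split the union of their windows into maximal intervals. The hypothesis shows that this union has at least as many slots as there are jobs in the set. Apply this to $R$ periods of any collection of job classes modulo $T$, and let $R\to\infty$. The collection is then adjacent to at least as many slot classes. Hall's marriage theorem matches the classes, and translation gives the injection.

For the last assertion, $[a,a']$ is covered by $\lfloor(a'-a)/W\rfloor+1$ intervals of $W$ times, while $(a-W,a']$ contains that many disjoint ones. □

*Theorem 3*. Let $T\ge2$. Then

$$H\le pn(11\log T+8),\qquad q\ge p,\tag{15}$$

$$H\le pn\Big(11\log\frac{2q}{q-p}+20\Big),\qquad q>p,\tag{16}$$

$$H\le pn(22\log p+54\kappa+41),\qquad q=p.\tag{17}$$

Consequently, Theorem 2 is tight up to an absolute factor.

*Proof*. The construction has five steps.

(1) *The hidden part.* The *level* of a time is the exponent of 2 in its representative in $\{1,\dots,T\}$. For $1\le e\le\log T$, level $e$ has density at most $2^{-e}$ and occurs among any $3\cdot2^e$ consecutive times. Level 0 occurs among any two consecutive times.

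Fix an integer $1\le c\le\log T$, and put $W_e:=3n2^e$. Give each channel one hidden input. Its cells have length $n(2c+8)$, increased by $3W_e$ at times of level $e\in\{1,\dots,c\}$. The mean order is at most $n(11c+8)$ per channel, and the lengths do not depend on the core.

(2) *The schedule.* Fix a channel. Call a generator *short* if its length is at most $W_1=6n$. Otherwise its *class* is the largest $e\le c$ for which its length exceeds $W_e$.

Any $W_e$ consecutive times contain at most $n$ starts of class $e$, since these generators are all active just after the interval. They also contain at least $n$ times of level $e$. Lemma 3 assigns distinct level-$e$ times $\tau_g\in(\alpha_g-W_e,\alpha_g]$ to the generators of class $e$. The cell written at $\tau_g$ lasts through $\alpha_g+2W_e$.

We match the short generators to the unassigned times. For any interval, at most $n$ generators of each class have $\tau_g$ inside it and $\alpha_g$ outside it. By (4), the short starts in the interval exceed its unassigned times by at most $n(c+1)$. The preceding $2n(c+1)$ times contain that many times of level 0, all unassigned.

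Lemma 3 therefore schedules the short generators with $\alpha_g-\tau_g\le2n(c+1)$. Thus $\beta_g-\tau_g\le n(2c+8)$, and their cells last long enough. The complete assignment is a periodic injection with $T$ generators per period, so it is a bijection.

Only generators longer than $2W_c$ may outlast their cells. For $c=\lfloor\log T\rfloor$ there are none, since $2W_c>nT$. This proves (15), any further inputs being given cells of length zero.

(3) *Copying.* Write $W:=W_c$. For every generator longer than $2W$, create a job at each time $\alpha_g+lW<\beta_g$ with $l\ge1$. Any $W$ consecutive times contain at most $pn$ jobs, because these belong to distinct generators active at the first of those times.

Suppose that any $W$ consecutive times contain the starts of at least $pn$ spare cells of length at least $2W$. Lemma 3 assigns to job $l$ a spare cell starting in $(\alpha_g+(l-1)W,\alpha_g+lW]$. By induction, the sample is available throughout this window, so it can be copied into that cell. The copy is available throughout the next window. Every sample is thus kept as long as required.

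(4) *More than $p$ redundant inputs.* Put $q':=\min(q-p,p)$, and take the least $c\ge1$ with $q'2^c\ge p$. Then $q'2^c\le2p$ and $c\le\log(2q/(q-p))$. If $c>\log T$, (15) already implies (16).

Otherwise, give $q'$ further inputs cells of length $2W$. They supply $q'W\ge pn$ spare cells in every $W$ times and add $2q'W\le12pn$ states. This proves (16).

(5) *Exactly $p$ redundant inputs.* Here we free some cells by letting the core store samples. Take $c:=\lceil\log(3\kappa p)\rceil\le2\log p+3$. Again we may assume $c\le\log T$. Then $9\kappa pn\le W\le18\kappa pn$. Give all cells of the first hidden input length $3W$, and treat channels $2,\dots,p$ as before. The mean order is at most $pn(11c+8)+3W$, which is within (17).

Choose a maximal $T$-periodic set $\Omega$ of start times of channel 1 containing no two consecutive integers. Every start time is within distance 1 of $\Omega$. By Lemma 1(i) and (4), at most $\min(p,n+1)\le2\kappa$ generators of the channel start together. Applying (4) to the interior of an interval of $W$ times shows that the interval contains at least

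$$\frac{W-2-n}{6\kappa}\ge pn$$

points of $\Omega$.

For each $t\in\Omega$, periodically *select* one generator of channel 1 starting at $t$, and set $\tau_g=t$. In any interval, the remaining starts of this channel exceed the times outside $\Omega$ by at most $n$. Any $2n$ consecutive times include $n$ outside $\Omega$. Lemma 3 completes the schedule with $\alpha_g-\tau_g\le2n\le W$, so these cells again last through $\alpha_g+2W$.

We do not write the samples of selected generators into the hidden part. The cells of input 1 at times in $\Omega$ are then spare, and step (3) keeps all unselected samples.

To recover the selected samples, use stability of the core to choose a periodic $P(t)>0$ with

$$A(t)^{\mathsf T}P(t+1)A(t)=P(t)-I.$$

Apply $u(t)=\sum\theta_g(t)u_g(t)$, summing over $\alpha_g\le t\le\beta_g$. For an unselected generator, $\theta_g(t)$ is its stored or current sample. For a selected generator starting at $t$, it is $v_1(t)$. For the selected generators active at $t$, choose the coefficients to minimize the $P(t)$-norm of

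$$\tilde x(t):=x(t)-\sum\theta_g(t)x_g(t).$$

By Lemma 1(iii), the minimizer is unique and linear in $(x(t),h(t))$, so this is a feedback (5). Starting from rest, induction gives $\tilde x=0$ and the correct samples. Hence (14) is realized.

To check stability, let $v=0$. After finitely many steps, $h$ and all unselected coefficients vanish. From then on,

$$x(t+1)=A(t)\tilde x(t)+\sum\theta_g(t)x_g(t+1),$$

and minimization gives

$$\|\tilde x(t+1)\|_{P(t+1)}^2\le\|A(t)\tilde x(t)\|^2_{P(t+1)}=\|\tilde x(t)\|_{P(t)}^2-\|\tilde x(t)\|^2.$$

Thus $\tilde x\to0$. Moreover, summing over the selected generators active at $t+1$,

$$\sum\big(\theta_g(t+1)-\theta_g(t)\big)x_g(t+1)=A(t)\tilde x(t)-\tilde x(t+1).$$

Independence and periodicity show that these increments tend to zero. Each new coefficient starts at zero and lasts for a bounded time, so $x\to0$. This proves (17). □

The factor $f$ is the cost of serving all cores with one hidden part. For a single known core, (4) and Lemma 3 give a schedule with $\alpha_g-\tau_g\le n$. A hidden part tailored to that core therefore needs at most $p$ inputs and mean order $2pn$.

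## VII. The Harmonic Law

For short periods, the leading constant can also be determined. The time-invariant case is included as a benchmark. Let $\omega_T:=1+1/2+\cdots+1/T$.

*Theorem 4*. For $T=1$, we have $H=(p-1)n$ if $q\ge p-1$, and $H=\infty$ otherwise. For $T\ge2$ and $q\ge p$,

$$(n-1)(p-1-jT)\,\omega_T-T(p+2j)\le H\le p(n\omega_T+T-1).\tag{18}$$

In particular, for $q\geq p$, we have $H/(pn\omega_T)\to1$ whenever $T/n\to0$ and $jT/p\to0$.

*Proof*. For $T=1$, necessity follows from Lemma 2(a) with $k=n-1$. For sufficiency, each channel has one generator per time, of length at most $n$. Set $\tau_g=\alpha_g$ and store channels $2,\dots,p$ in chains of length $n$. Recover all samples of channel 1 from the core as in step (5).

For the upper bound in (18), order the $T$ generators per period of each channel by decreasing length. The $r$th has length at most $nT/r$. Let its $\tau_g$ be the last time not exceeding $\alpha_g$ that is congruent to $r$ modulo $T$. Cells of length $\lfloor nT/r\rfloor+T-1$ at these times suffice, and averaging their lengths gives the bound.

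For the lower bound, take $k=n-1$ and write $\Lambda^{(r)}:=1+\lceil kT/r\rceil$. Lemma 2(a) gives $S(\Lambda^{(T)})\ge N$ and, for $1\le r<T$,

$$S(\Lambda^{(r)})-S(\Lambda^{(r+1)})\ge\frac N{r+1}-(p-1)-j\Big(2+\frac{kT}{r+1}\Big).$$

Adding these inequalities proves (18), and the limit follows. □

## VIII. Examples

Both examples have three inputs and two outputs, and the hidden part is a time-invariant chain of pure delays.

*Example 1:* Take the interleaver core with $p=2$, $r=1$, $k=n-1$, and no multiplexer. It has order $n$, and $\Lambda=(n-1)T+1$. Let the hidden chain have length $\ell$, so that every cell has length $\ell$.

Here $j=0$, and (8) with $L=\Lambda-1$ gives $S(\Lambda)-S(\Lambda-1)\ge1/T$. Decoupling therefore requires $\ell\ge\Lambda$. Conversely, if $\ell\ge\Lambda$, the feedback

$$w=v_2,\qquad u_1=v_1+v_2,\qquad u_2(t)=w(\pi^{-1}(t))$$

is stable and gives $y(\pi(t))=v(t)$.

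The least chain length is thus exactly $(n-1)T+1$, whereas length $n$ suffices for every time-invariant two-output core of order $n$. With a single time-invariant chain, no design can avoid growth proportional to $T$. □

*Example 2:* Regard the time-invariant system

$$y_1(t)=u_1(t),\qquad y_2(t)=u_1(t)+u_2(t-1),\qquad h(t+1)=w(t)$$

as having period $T=2$. In each phase, its first and second decoupling orders in the sense of [8] are $(0,1)$ and $(1,1)$, and its hidden reachability index is 1.

The conditions of [8, Theorem 2] require the first order of channel 1 to increase by a positive multiple of 2, while limiting the total increase in that phase to 1. They cannot be met. Nevertheless, the feedback

$$u_1=h,\qquad u_2=v_2-v_1,\qquad w=v_1$$

gives a stable closed loop with $y(t)=v(t-1)$. □
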